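\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}

\title{Optimal reactive control of SIS carriage\\ on networks and in households:\\[4pt]
\large submodularity, long-run behaviour and a priority rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interventions that react to the observed state of an SIS infection, such as carriage of resistant bacteria. The free nodes of a finite directed network can be protected, and the carriers can be isolated or treated. We assume that costs are paid node by node and that the cost of protection is convex in the logarithm of the remaining exposure; for a quadratic cost, this means that protection at most halves the exposure. For every network and all rates, we prove that the optimal cost is submodular in the set of carriers, and that there is an optimal strategy under which the chain is attractive: additional carriers never increase the isolation or treatment of the other carriers, and never lower an acquisition rate. The condition on protection cannot be dropped. It follows that isolation and treatment are indexable in the sense of Whittle. For a community of $N$ households with convex costs and positive background acquisition, we deduce that the best long-run cost per household, over all centralised strategies, is within $O(N^{-1/2})$ of the cost of the best mean-field equilibrium under a time-independent household rule. If carriage has a positive cost on every node, the optimal mean-field paths have an averaged turnpike property for all but countably many prices of effort, however strong the community feedback. Finally, when households have the same number of identical members and share given budgets of protection and treatment, serving those with the fewest carriers first stochastically minimises the number of carriers at all times, for every $N$ and all rates.
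\end{abstract}

%======================================================================
\section{Introduction}\label{sec:intro}
%======================================================================

People, animals and their surroundings acquire resistant bacteria, lose them and acquire them again. The standard description of this process is the susceptible--infected--susceptible (SIS) Markov chain, on a contact network or in a population of households \citep{ball1999,nowzari2016}. A health service that tests for carriage can adapt its effort to what it finds. It must then decide whether to concentrate on the places with many carriers or on those with few, and whether to act steadily or in campaigns.

\citet{soma2026} study a community of households, each made of people, animals and soil, under interventions that are fixed in advance. They show that the dynamics preserve the stochastic order and derive a mean-field limit. They also obtain a turnpike theorem under a dissipativity condition, which they certify numerically for their parameters. Strategies that react to the state of the households lie outside their analysis. For such strategies even monotonicity can fail, since a strong response to one more carrier today may leave fewer carriers tomorrow.

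The reactive problem is a Markov decision problem whose number of states is exponential in the number of nodes. Its structure has been studied for one well-mixed population \citep{lefevre1981,goldman2002}. On networks, the literature offers static allocations \citep{borgs2010,preciado2014}, curing policies with bounds on the extinction time \citep{drakopoulos2014}, rules drawn from numerical solutions on small graphs \citep{chades2011}, and persistence exponents for a prescribed way of sharing protection in households \citep{koochakzadeh2026}. We know of no structural theorem for the exact optimal strategy on an arbitrary network. For two regions in a deterministic model, \citet{rowthorn2009} found that equalising infection is the worst use of a treatment budget, and recommended treating the less infected region first. To our knowledge, the optimality of that rule rested on necessary conditions and numerical comparison.

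In this paper we prove such a structural theorem and apply it to households. Items 1 to 4 below assume costs paid node by node and a cost of protection that is convex in the logarithm of the remaining exposure (Assumption~\ref{ass:main}). Items 3 and 4 also assume convex costs and positive background acquisition (Assumption~\ref{ass:mf}).
\begin{enumerate}
\item On every finite directed network, the optimal cost is submodular in the set of carriers (Theorem~\ref{thm:submod}), and an optimal strategy makes the chain attractive (Theorem~\ref{thm:attractive}). Without the condition on protection, attractiveness can fail with two nodes (Proposition~\ref{prop:sharp}).
\item Lower background acquisition or a higher cost of carriage gives less carriage everywhere, even after the strategy is optimised again (Corollary~\ref{cor:rebound}). Isolation and treatment are indexable, and their indices are nonincreasing in the set of carriers (Corollary~\ref{cor:index}).
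\item For $N$ households, the optimal cost per household over all centralised strategies converges to the mean-field value, with an error of order $N^{-1/2}$ per unit of time on every horizon (Theorem~\ref{thm:mf}).
\item With discounting, an optimal mean-field path from the baseline decreases to an equilibrium, and it lies below every equilibrium of the game between selfish households (Theorem~\ref{thm:flow} and Corollary~\ref{cor:game}). Without discounting, no campaign gains more than an explicit constant over the best steady regime. For positive weights, an averaged turnpike property holds for all but countably many prices of effort (Theorem~\ref{thm:turnpike}).
\item For households with the same number of identical members and shared budgets of protection and treatment, the problem has an exact solution that does not depend on the rates: serve the households with the fewest carriers first (Theorem~\ref{thm:priority}). For treatment, the same rule is optimal in a deterministic model with any number of identical, symmetrically coupled regions (Proposition~\ref{prop:regions}).
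\end{enumerate}

Without control, submodularity goes back to \citet{harris1974}. It does not pass to the optimal cost by a direct use of the theorem of \citet{topkis1978}, because two interventions on the same chain of transmission are substitutes, so that the cost is not submodular in the efforts. Our main tool is a redistribution of efforts between two epidemics that depends on their current states (Lemma~\ref{lem:uncross}). The other techniques have known sources. Inequalities are propagated through the Bellman equation as in the control of queues \citep{weber1987}. Lattice arguments for optimal paths and equilibria are familiar in growth theory \citep{amir1996} and in mean-field games \citep{dianetti2021}. The comparison of Section~\ref{sec:budget} is of the kind used for the shortest-queue rule \citep{winston1977}.

The model is set out in Section~\ref{sec:model}, and Section~\ref{sec:monotone} treats general networks. Sections~\ref{sec:mf} and~\ref{sec:long} concern large communities, and Section~\ref{sec:budget} shared budgets. Section~\ref{sec:guide} is a practical summary, and Section~\ref{sec:discussion} describes what is not covered.

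%======================================================================
\section{The model}\label{sec:model}
%======================================================================

\subsection{One network}

The state of a network with $n$ nodes is $x\in\X=\{0,1\}^n$. Node $k$ is a \emph{carrier} if $x_k=1$ and is \emph{free} otherwise. Vectors are ordered componentwise, $\wedge$ and $\vee$ are the componentwise minimum and maximum, and $e_k$ is the $k$-th unit vector.

An action $\bu=(u,v,g)$ gives each free node a \emph{protection} $u_k\in[0,\bar u_k]$, and each carrier an \emph{isolation} $v_k\in[0,\bar v_k]$ and a \emph{treatment} $g_k\in[0,\bar g_k]$. Its other components are zero. Here $\bar u_k<1$, $\bar v_k\le1$ and $\bar g_k<\infty$; a bound equal to zero means that the intervention is not available. Let $\U(x)$ be the set of actions in state $x$, and let $z_k=(1-v_k)x_k$ be the remaining infectiousness of node $k$. A free node becomes a carrier at rate $\lambda_k$, and a carrier becomes free at rate $\mu_k$, where
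\begin{equation}\label{eq:rates}
\lambda_k=b_k+f_k(x,z),\qquad b_k=(1-u_k)\,a_k(x,z),\qquad \mu_k=\gamma_k+g_k .
\end{equation}
The functions $a_k$ and $f_k$ are affine in $(x,z)$, with arbitrary nonnegative coefficients and constant terms, and $\gamma_k\ge0$. Thus a route of transmission may be reduced at its source, at its target, at both ends or at neither. The constant term of $a_k$ is the \emph{background rate} $\alpha_k$.

\subsection{Costs and strategies}

The cost per unit of time is
\[
L(x,\bu)=w\cdot x+c(\bu),\qquad c(\bu)=\sum_k\big[c^P_k(u_k)+c^I_k(v_k)+c^T_k(g_k)\big],
\]
with weights $w_k\ge0$. The following assumption is in force in Sections~\ref{sec:monotone}--\ref{sec:long}, except in Proposition~\ref{prop:sharp}.

\begin{assumption}\label{ass:main}
The functions $c_k^P,c_k^I,c_k^T$ are continuous, nondecreasing and zero at zero. The function $y\mapsto c^P_k(1-e^{-y})$ is convex on $[0,-\log(1-\bar u_k)]$.
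\end{assumption}

The last condition says that each further division of the exposure by a given factor costs at least as much as the preceding one. Convexity in the logarithms of the rates is also the usual hypothesis for static allocation by geometric programming \citep{preciado2014}. For $c_k^P(u)=\frac12B_ku^2$ with $B_k>0$, it holds exactly when $\bar u_k\le\frac12$. No convexity is required of the costs of isolation and treatment.

A strategy chooses the action as a measurable function of time, of the past of the whole chain $X$, and possibly of an independent random variable. For a horizon $T$ and a discount rate $\rho\ge0$, let $V_T(x)$ be the infimum of $\E_x\int_0^Te^{-\rho t}L(X_t,\bu_t)\,dt$ over all strategies. Put
\[
H(x,\bu,V)=L(x,\bu)+\sum_{k:\,x_k=0}\lambda_k\big[V(x+e_k)-V(x)\big]+\sum_{k:\,x_k=1}\mu_k\big[V(x-e_k)-V(x)\big].
\]
The state space is finite and the action sets are compact. Hence $V_T$ is the continuously differentiable solution of the Bellman equation
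\begin{equation}\label{eq:bellman}
\partial_TV_T(x)+\rho V_T(x)=\min_{\bu\in\U(x)}H(x,\bu,V_T),\qquad V_0=0,
\end{equation}
and any measurable choice of minimisers, with $T$ the remaining time, is optimal. If $\rho>0$ we also allow $T=\infty$. Then $V_\infty=\lim_TV_T$ solves~\eqref{eq:bellman} without the derivative.

Ties are broken in favour of less transmission. Among the minimisers in~\eqref{eq:bellman}, we choose measurably one that minimises
\begin{equation}\label{eq:tie}
\sum_{k:\,x_k=0}b_k+\sum_{k:\,x_k=1}(z_k-g_k).
\end{equation}
We denote it by $\bu^*(x)$ and call the result \emph{the} optimal strategy. A star marks the corresponding efforts and rates.

\subsection{A community of households}\label{sec:community}

Take $N$ copies of a household with $n$ nodes, and let $m\in[0,1]^n$ be the average of their states. Following \citep{soma2026}, node $k$ of each household has
\begin{equation}\label{eq:house}
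a_k=a_k(m)=\alpha_k^0+\eta_k\,\omega\cdot m,\qquad f_k=\sum_{j\ne k}\beta_{jk}z_j ,
\end{equation}
where the sum is over the same household and all coefficients are nonnegative. This is a network with $Nn$ nodes, and we write $V_T^N$ for its optimal cost.

The three interventions of \citep{soma2026}, once they may depend on the state, are of our form. Those on people and on animals are protections. The treatment of sludge and manure is a protection of the soil when the soil is free, and an isolation of the soil when it is a carrier.

\begin{assumption}\label{ass:mf}
In~\eqref{eq:house}, $\alpha_k^0>0$ for every $k$. The costs $c_k^I$ and $c_k^T$ are convex.
\end{assumption}

Assumption~\ref{ass:main} already makes $c_k^P$ convex, as a convex nondecreasing function of the convex function $-\log(1-u)$.

Let $\Delta$ be the set of probability vectors on the household states $\X$, and let $m(p)=\sum_xp(x)\,x$. A \emph{household rule} is a measurable function $\bu(t,x)\in\U(x)$. A \emph{controlled path} is a rule together with a solution of
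\begin{equation}\label{eq:mf}
\dot p(t)=p(t)\,Q\big(m(p(t)),\bu(t,\cdot)\big),
\end{equation}
where $Q$ is the household generator with rates~\eqref{eq:rates} and~\eqref{eq:house}. These rates are Lipschitz in $m$ and affine in the action. The cost of a controlled path is
\[
J_T=\int_0^Te^{-\rho t}\,\ell\big(p(t),\bu(t,\cdot)\big)\,dt,\qquad \ell(p,\bu)=\sum_xp(x)L(x,\bu(x)),
\]
and $U_T(p_0)$ is its infimum over the controlled paths from $p_0$. The \emph{baseline} $\bar p$ is an equilibrium of~\eqref{eq:mf} without intervention; one exists by Brouwer's theorem.

We write $p\preceq p'$ if there are random states $X\le X'$ with these laws. Since $\Pr(X\ne X')\le\sum_k\E(X'_k-X_k)$,
\begin{equation}\label{eq:tv}
p\preceq p'\quad\Longrightarrow\quad\|p-p'\|_1\le2\sum_k\big(m_k(p')-m_k(p)\big).
\end{equation}

%======================================================================
\section{Monotonicity}\label{sec:monotone}
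%======================================================================

We use three elementary devices.

\emph{The ordered coupling.} Suppose that, whenever $x\le y$, one chain at $x$ acquires no faster than another chain at $y$ on the nodes with $y_k=0$, and loses no more slowly on the nodes with $x_k=1$. Let each node where the chains agree flip in both at the smaller of the two rates, and let all remaining flips occur separately. This coupling preserves the order \citep{liggett1985}. A chain that satisfies these inequalities against itself is called \emph{attractive}.

\emph{Restriction.} If $x\le y$ and $\bu\in\U(y)$, the restriction of $\bu$ to $x$ is obtained by setting $v_k=g_k=0$ where $x_k=0$. It belongs to $\U(x)$ and costs no more than $\bu$. It gives the same loss rates where $x_k=1$, and no larger acquisition rates where $y_k=0$.

\emph{The maximum principle.} For jump rates $q\ge0$ on a finite set, write $qW(\xi)=\sum_{\xi'}q(\xi,\xi')[W(\xi')-W(\xi)]$. Suppose that $W_T$ is continuously differentiable in $T$, that $W_0=0$, and that $\partial_TW_T+\rho W_T\le q_TW_T$ for some rates $q_T$. Then $W_T\le0$. Indeed $q_TW_T\le0$ at a maximum, so $M=\max W_T$ satisfies $M'\le-\rho M$ almost everywhere.

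\begin{lemma}\label{lem:increasing}
The function $V_T$ is nondecreasing on $\X$.
\end{lemma}

\begin{proof}
For $x\le y$ let $W_T(x,y)=V_T(x)-V_T(y)$. In~\eqref{eq:bellman}, use a minimiser at $y$ and its restriction at $x$. This gives $\partial_TW_T+\rho W_T\le q_TW_T$, where $q_T$ are the rates of the ordered coupling. Hence $W_T\le0$. The case $T=\infty$ follows by taking the limit.
\end{proof}

The next lemma replaces two controlled epidemics by their intersection and their union, at no additional cost. We allow four vectors of background rates such that
\begin{equation}\label{eq:four}
0\le\alpha^\wedge\le\alpha\wedge\alpha',\qquad\alpha^\wedge+\alpha^\vee=\alpha+\alpha'.
\end{equation}
Unmarked quantities are computed from $(x,\bu,\alpha)$ and primed ones from $(y,\bu',\alpha')$. Those marked $\wedge$ or $\vee$ are computed from $(x\wedge y,\bu^\wedge,\alpha^\wedge)$ or $(x\vee y,\bu^\vee,\alpha^\vee)$.

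\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $\bu\in\U(x)$ and $\bu'\in\U(y)$. There are actions $\bu^\wedge\in\U(x\wedge y)$ and $\bu^\vee\in\U(x\vee y)$, and rates $q$ of jumps from the pair $(x,y)$, each jump involving a single node, such that:
\begin{enumerate}
\item[(i)] $c(\bu^\wedge)+c(\bu^\vee)\le c(\bu)+c(\bu')$;
\item[(ii)] $z^\wedge=z\wedge z'$; $g_k^\wedge=g_k\vee g_k'$ if $x_k=y_k=1$; $b_k^\wedge\le b_k$ if $x_k=0$; and $b_k^\wedge\le b_k'$ if $y_k=0$;
\item[(iii)] under $q$, the component $x$ jumps at the rates $\lambda_k,\mu_k$, and $y$ at the rates $\lambda_k',\mu_k'$;
\item[(iv)] under $q$, the carriers of $x\wedge y$ become free at the rates $\mu_k^\wedge$, and its free nodes become carriers at rates at least $\lambda_k^\wedge$; the same holds for $x\vee y$ with $\mu_k^\vee$ and $\lambda_k^\vee$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: nodes that are carriers in at least one state.} If $x_k=y_k=1$, give the larger of the two isolations and the larger of the two treatments to $x\wedge y$, and the smaller ones to $x\vee y$. If $x_k\ne y_k$, give the protection of the free copy of the node to $x\wedge y$, and the isolation and treatment of the carrier copy to $x\vee y$. The total cost at these nodes is unchanged, and $z^\wedge=z\wedge z'$, $z^\vee=z\vee z'$. Since $a_k$ and $f_k$ are affine with nonnegative coefficients, \eqref{eq:four} gives, for every $k$,
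\begin{equation}\label{eq:af}
a_k^\wedge\le a_k\wedge a_k',\quad a_k^\wedge+a_k^\vee=a_k+a_k',\qquad
f_k^\wedge\le f_k\wedge f_k',\quad f_k^\wedge+f_k^\vee=f_k+f_k'.
\end{equation}

\emph{Step 2: nodes that are free in both states.} Drop the index $k$ and put $r=1-u>0$, $r'=1-u'>0$. Define $u^\wedge=1-r^\wedge$ and $u^\vee=1-r^\vee$ by
\begin{equation}\label{eq:r}
r^\wedge=\min\Big\{r\vee r',\ \frac{b\wedge b'}{a^\wedge}\Big\},\qquad r^\vee=\frac{rr'}{r^\wedge},
\end{equation}
where the fraction in the minimum is $+\infty$ if $a^\wedge=0$. By~\eqref{eq:af}, $r^\wedge$ lies between $r$ and $r'$, and hence so does $r^\vee$. The numbers $-\log r^\wedge$ and $-\log r^\vee$ thus lie between $-\log r$ and $-\log r'$ and have the same sum. Assumption~\ref{ass:main} gives (i). Also $b^\wedge=r^\wedge a^\wedge\le b\wedge b'$, which with Step~1 proves (ii).

We claim that $b^\wedge+b^\vee\le b+b'$. By symmetry, suppose that $r\le r'$. If $r^\wedge=r'$, then $r^\vee=r$ and
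\[
b^\wedge+b^\vee=r'a^\wedge+r(a+a'-a^\wedge)=b+b'-(r'-r)(a'-a^\wedge)\le b+b'.
\]
Otherwise $b^\wedge=b\wedge b'>0$. Since $aa'-a^\wedge a^\vee=(a-a^\wedge)(a'-a^\wedge)\ge0$, we have $b^\wedge b^\vee=rr'a^\wedge a^\vee\le bb'$. So $b^\vee\le b\vee b'$, and the claim follows. Together with~\eqref{eq:af}, this yields
\begin{equation}\label{eq:lam}
\lambda^\wedge\le\lambda\wedge\lambda',\qquad\lambda^\vee\le\lambda+\lambda'-\lambda^\wedge .
\end{equation}

\emph{Step 3: the rates of the pair.} If $x_k=y_k=0$, node $k$ flips in both states at rate $\lambda_k^\wedge$, in $x$ alone at rate $\lambda_k-\lambda_k^\wedge$, and in $y$ alone at rate $\lambda_k'-\lambda_k^\wedge$. By~\eqref{eq:lam}, these rates are nonnegative and satisfy (iv).

If $x_k=y_k=1$, the node flips in both states at rate $\mu_k\wedge\mu_k'$, and in each state alone at the remaining rate. The intersection then loses the node at rate $\mu_k\vee\mu_k'=\mu_k^\wedge$, and the union at rate $\mu_k\wedge\mu_k'=\mu_k^\vee$.

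If $x_k\ne y_k$, each copy flips alone at its own rate. The intersection gains the node when the free copy flips, at a rate at least $\lambda_k^\wedge$ by~\eqref{eq:af}. The union loses it when the carrier copy flips, at rate $\mu_k^\vee$. In all three cases (iii) holds.
\end{proof}

We now compare two problems on the same network that may differ in their weights and background rates. The first has $(w,\alpha)$ and the second $(w',\alpha')$, with
\begin{equation}\label{eq:two}
w\ge w',\qquad\alpha\le\alpha'.
\end{equation}
Primes refer to the second problem. The main case is that of two identical problems.

\begin{theorem}[Submodularity]\label{thm:submod}
Under Assumption~\ref{ass:main} and~\eqref{eq:two}, for every horizon $T$ and all $x,y\in\X$,
\[
V_T(x\wedge y)+V_T'(x\vee y)\le V_T(x)+V_T'(y).
\]
In particular $V_T$ is submodular: the cost $V_T(x+e_k)-V_T(x)$ of one more carrier is nonincreasing in $x$ on $\{x_k=0\}$.
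\end{theorem}

\begin{proof}
Let $W_T(x,y)$ be the left-hand side minus the right-hand side. Take any $\bu\in\U(x)$ and $\bu'\in\U(y)$, and apply Lemma~\ref{lem:uncross} with $\alpha^\wedge=\alpha$ and $\alpha^\vee=\alpha'$. We claim that
\begin{equation}\label{eq:key}
H(x\wedge y,\bu^\wedge,V_T)+H'(x\vee y,\bu^\vee,V_T')-H(x,\bu,V_T)-H'(y,\bu',V_T')\le qW_T(x,y).
\end{equation}
The costs of carriage contribute $-(w-w')\cdot(x-x\wedge y)\le0$ to the left-hand side. The costs of effort contribute at most zero by (i). By (iii), applying $q$ to $V_T(x)$ and to $V_T'(y)$ gives exactly the jump terms of the last two Hamiltonians. By (iv) and Lemma~\ref{lem:increasing}, applying $q$ to $V_T(x\wedge y)$ and to $V_T'(x\vee y)$ gives at least the jump terms of the first two. This proves~\eqref{eq:key}.

Now let $\bu$ and $\bu'$ be minimisers. Then~\eqref{eq:bellman} and~\eqref{eq:key} give $\partial_TW_T+\rho W_T\le qW_T$ at every pair $(x,y)$, and the maximum principle gives $W_T\le0$. The case $T=\infty$ is the limit.
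\end{proof}

\begin{theorem}[The optimal chain is attractive]\label{thm:attractive}
Let Assumption~\ref{ass:main} and~\eqref{eq:two} hold, and fix the remaining time $T$. Let $x\le y$, and let $\bu'$ be any minimiser in the Bellman equation of the second problem at $y$. Then
\begin{align*}
&v_k^*(x)\ge v_k'\quad\text{and}\quad g_k^*(x)\ge g_k' &&\text{if }x_k=1,\\
&b_k^*(x)\le b_k'\quad\text{and}\quad\lambda_k^*(x)\le\lambda_k' &&\text{if }y_k=0.
\end{align*}
In particular, the optimal isolation and treatment of a carrier are nonincreasing in the set of other carriers, and the optimally controlled chain is attractive.
\end{theorem}

\begin{proof}
Apply~\eqref{eq:key} with $\bu=\bu^*(x)$. Since $x\wedge y=x$ and $x\vee y=y$, we have $W_T(x,y)=0$. By Theorem~\ref{thm:submod} this is the maximum of $W_T$, so $qW_T(x,y)\le0$. Thus
\[
\big[H(x,\bu^\wedge,V_T)-H(x,\bu,V_T)\big]+\big[H'(y,\bu^\vee,V_T')-H'(y,\bu',V_T')\big]\le0 .
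\]
Both brackets are nonnegative, so $\bu^\wedge$ is also a minimiser at $x$. By Lemma~\ref{lem:uncross}(ii), $z^\wedge\le z$ and $g^\wedge\ge g$, and $b_k^\wedge\le b_k$ on the free nodes of $x$. Since $\bu$ minimises~\eqref{eq:tie}, these are all equalities. Using (ii) again, we obtain $z\le z'$, $g_k\ge g_k'$ where $x_k=1$, and $b_k\le b_k'$ where $y_k=0$. Finally $f_k(x,z)\le f_k(y,z')$, which gives $\lambda_k\le\lambda_k'$.
\end{proof}

The protection $u_k^*$ itself may increase when node $k$ is more exposed. The theorem says that it never increases enough to lower the rate of acquisition.

\begin{corollary}[No rebound under optimal control]\label{cor:rebound}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[(i)] Under~\eqref{eq:two}, the two optimally controlled chains, started from $X_0\le X_0'$, can be coupled so that $X_t\le X_t'$ for all $t$.
\item[(ii)] Let $\rho>0$ and $T=\infty$. Start from a stationary law of the uncontrolled chain, or from the state in which all nodes are carriers. Then the law of the optimally controlled chain is nonincreasing in time for $\preceq$.
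\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:attractive} allows the ordered coupling, which gives (i). For (ii), let $\pi$ be the initial law and $P_t$ the optimal semigroup. We have $\pi P_h\preceq\pi$. For the full state this is trivial, and for a stationary law it follows from the ordered coupling with the uncontrolled chain. By (i), $P_t$ preserves $\preceq$, so $\pi P_{t+h}\preceq\pi P_t$.
\end{proof}

Multiply the cost of effort $c$ by a price $\nu>0$. An intervention is \emph{indexable} if, in every state, its optimal level is nonincreasing in $\nu$. This is the property introduced by \citet{whittle1988}, in its form for several levels of effort \citep{glazebrook2011}. The \emph{index} is the supremum of the prices at which the intervention is used, or zero if there is none. Indices put the needs of different networks on a common scale.

\begin{corollary}[Indexability]\label{cor:index}
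Under Assumption~\ref{ass:main}, the isolation and the treatment of every node are indexable, and their indices are nonincreasing in the set of other carriers. The protection of node $k$ is indexable if $a_k$ is positive and does not depend on $z$.
\end{corollary}

\begin{proof}
The price $\nu$ gives the same optimal strategy as the price $1$ with weights $w/\nu$. For $\nu\le\nu'$, apply Theorem~\ref{thm:attractive} with $y=x$ and weights $w/\nu\ge w/\nu'$. It shows that $v_k^*$ and $g_k^*$ are nonincreasing in the price and that $b_k^*=(1-u_k^*)a_k$ is nondecreasing. The same theorem at a fixed price orders the indices.
\end{proof}

Submodularity also bounds the cost of a carrier, uniformly in the horizon and in the transmission rates.

\begin{corollary}[Marginal costs]\label{cor:marginal}
Under Assumption~\ref{ass:main}, the numbers $d_k=\max_{x:\,x_k=0}[V_T(x+e_k)-V_T(x)]$ satisfy
\[
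\sum_k(1-\bar u_k)\,\alpha_k\,d_k\le\sum_kw_k .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:submod} and Lemma~\ref{lem:increasing}, $d_k=V_T(e_k)-V_T(0)\ge0$. Equation~\eqref{eq:bellman} at $x=0$ shows that the left-hand side is at most $\partial_TV_T(0)+\rho V_T(0)$. A strategy can be continued after its horizon with no effort, so $\partial_TV_T\le e^{-\rho T}\sum_kw_k$. Integrating gives $\rho V_T\le(1-e^{-\rho T})\sum_kw_k$. Add the two bounds; for $T=\infty$, take the limit.
\end{proof}

For smooth, strictly convex costs, the condition on protection is exactly what attractiveness on all networks requires.

\begin{proposition}\label{prop:sharp}
Let $c^P$ be increasing, strictly convex and continuously differentiable on $[0,\bar u]$, with $c^P(0)=0$. Suppose that $y\mapsto c^P(1-e^{-y})$ is not convex. Then there is a discounted problem on two nodes, with this cost of protection, whose optimally controlled chain is not attractive.
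\end{proposition}

\begin{proof}
The derivative in $y$ is $\psi(u)=(1-u)(c^P)'(u)$ at $u=1-e^{-y}$. So there are $0<s_0<s_1<\bar u$ with $\psi(s_0)>\psi(s_1)$. Let node $1$ flip at rate $1$ in both directions, with no intervention. Let node $2$ have protection only, $\gamma_2=1$, $f_2=0$ and
\[
a_2=(c^P)'(s_0)+\big[(c^P)'(s_1)-(c^P)'(s_0)\big]x_1 .
\]
Take $w=(0,\rho)$. Then $0\le V_\infty\le1$, and~\eqref{eq:bellman} gives $V_\infty(x)=x_2+O(1/\rho)$ as $\rho\to\infty$. The optimal protection in state $(i,0)$ is the unique minimiser of $c^P(u)+(1-u)a_2[V_\infty(i,1)-V_\infty(i,0)]$, and it tends to $s_i$. The acquisition rate of node $2$ therefore tends to $\psi(s_i)$. For large $\rho$ it is smaller in state $(1,0)$ than in state $(0,0)$.
\end{proof}

%======================================================================
\section{Mean-field limit}\label{sec:mf}
%======================================================================

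We turn to the community of Section~\ref{sec:community}. Convergence of optimal values on a fixed horizon is known for general finite-state systems \citep{gast2012,cecchin2021}. Corollary~\ref{cor:marginal} lets us replace the exponential dependence on the horizon, which comes from Gronwall's lemma, by a linear one. Let
\[
C_0=\frac{\sum_{k=1}^nw_k}{\min_k(1-\bar u_k)\alpha_k^0}.
\]

\begin{theorem}[Limit on long horizons]\label{thm:mf}
Under Assumptions~\ref{ass:main} and~\ref{ass:mf}, there is a constant $C$, independent of $N$, $T$ and $\rho$, such that for every finite $T$ and every state $\mathbf x$ of the community, with empirical household law $P$,
\[
\big|N^{-1}V_T^N(\mathbf x)-U_T(P)\big|\le C\,\lceil T\rceil\,N^{-1/2}.
\]
Moreover, for all $p,p'\in\Delta$ and every horizon, including $T=\infty$ if $\rho>0$,
\begin{equation}\label{eq:lip}
|U_T(p)-U_T(p')|\le\tfrac12C_0\|p-p'\|_1\le C_0 .
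\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a Lipschitz bound.} By symmetry, the number $d_k$ of Corollary~\ref{cor:marginal} is the same for node $k$ of every household. Dividing that inequality by $N$ gives $\sum_{k=1}^nd_k\le C_0$. Changing the state of one household therefore changes $V_T^N$ by at most $C_0$. Hence $N^{-1}V^N_T$ is a function of $P$ with Lipschitz constant $C_0/2$ for $\|\cdot\|_1$. Extend it to a function $\tilde U_T$ on $\Delta$ with the same constant, taking $\tilde U_0=0$. Let $\varepsilon_T=\sup_\Delta|\tilde U_T-U_T|$.

\emph{Step 2: a time interval of length $h\le1$.} Given $p_0\in\Delta$, start the community from an empirical law within $2^n/N$ of $p_0$. Consider any strategy, and let $P^N(t)$ be the empirical law. Let $\hat\bu(t,x)$ be the average action of the households in state $x$; if there is none, it can be any fixed measurable choice in $\U(x)$. The rates are affine in the action, so
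\[
P^N(t)-P^N(0)-\int_0^tP^NQ\big(m(P^N),\hat\bu\big)\,ds
\]
is a martingale. Its jumps have size $O(1/N)$ and total rate $O(N)$. By Doob's inequality, its expected supremum on $[0,1]$ is $O(N^{-1/2})$. For each outcome, let $p$ solve~\eqref{eq:mf} from $p_0$ with the rule $\hat\bu$. As in \citep{kurtz1970}, Gronwall's lemma gives
\begin{equation}\label{eq:kurtz}
\E\sup_{t\le1}\|P^N(t)-p(t)\|_1\le C_1N^{-1/2},
\end{equation}
with $C_1$ independent of the strategy.

\emph{Step 3: dynamic programming.} By convexity, the running cost per household is at least $\ell(P^N,\hat\bu)$, and $\ell$ is Lipschitz in its first argument. Also
\[
\big|\tilde U_T(P^N(h))-U_T(p(h))\big|\le\tfrac12C_0\|P^N(h)-p(h)\|_1+\varepsilon_T .
\]
For each outcome, $(p,\hat\bu)$ is a controlled path. The dynamic programming principles of the two problems and~\eqref{eq:kurtz} thus give $\tilde U_{T+h}(p_0)\ge U_{T+h}(p_0)-\varepsilon_T-CN^{-1/2}$.

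Conversely, let all households follow a given rule on $[0,h]$. We may take $\hat\bu$ equal to that rule, and the running cost per household is then exactly $\ell(P^N,\hat\bu)$. The same estimates give $\tilde U_{T+h}(p_0)\le U_{T+h}(p_0)+\varepsilon_T+CN^{-1/2}$.

Hence $\varepsilon_{T+h}\le\varepsilon_T+CN^{-1/2}$, and the first statement follows by induction. Letting $N\to\infty$ gives~\eqref{eq:lip} for finite $T$. If $\rho>0$, then $U_T\to U_\infty$ uniformly.
\end{proof}

%======================================================================
\section{The long-run problem}\label{sec:long}
%======================================================================

Assumptions~\ref{ass:main} and~\ref{ass:mf} hold in this section. We shall use the following compactness property. Every sequence of controlled paths has a subsequence along which the laws converge locally uniformly and the rules converge weakly-$*$ in $L^\infty$. The limit is a controlled path because $Q$ is affine in the rule. Its cost is at most the lower limit of the costs because $c$ is convex. In particular optimal paths exist, and by~\eqref{eq:lip} a limit of optimal paths is optimal.

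The uncrossing lemma extends to whole communities, each of which produces its own community pressure.

\begin{lemma}[Uncrossing two communities]\label{lem:mfuncross}
Let $(p,\bu)$ and $(p',\bu')$ be controlled paths, and let $(X_0,Y_0)$ be any coupling of their initial laws. There are controlled paths $(p^\wedge,\tilde\bu^\wedge)$ and $(p^\vee,\tilde\bu^\vee)$, starting from the laws of $X_0\wedge Y_0$ and $X_0\vee Y_0$, such that $p^\wedge(t)\preceq p(t)$ and $p^\wedge(t)\preceq p'(t)$ for all $t$, and, for almost all $t$,
\[
\ell(p^\wedge,\tilde\bu^\wedge)+\ell(p^\vee,\tilde\bu^\vee)\le\ell(p,\bu)+\ell(p',\bu').
\]
\end{lemma}

\begin{proof}
We construct a chain $(X,Y,Z^\wedge,Z^\vee)$ on the set where $Z^\wedge\le X\wedge Y$ and $Z^\vee\le X\vee Y$, with equalities at time $0$. Its rates depend on its current law.

\emph{Step 1: the pair.} Put
\[
\alpha=a(\E X),\qquad\alpha'=a(\E Y),\qquad\alpha^\wedge=a(\E[X\wedge Y]),\qquad\alpha^\vee=a(\E[X\vee Y]).
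\]
Since $a$ is affine and nondecreasing, \eqref{eq:four} holds. Apply Lemma~\ref{lem:uncross} to one household with these background rates and the actions $\bu(t,X)$ and $\bu'(t,Y)$. It gives actions $\bu^\wedge,\bu^\vee$ and rates $q$. The pair $(X,Y)$ jumps with the rates $q$.

\emph{Step 2: removing the surplus acquisitions.} Write $\zeta=X\wedge Y$ and $Z=Z^\wedge$. Give $Z$ the restriction of $\bu^\wedge$, and let $\lambda_k^Z$ be its acquisition rates under the community pressure $a(\E Z)\le\alpha^\wedge$.
\begin{itemize}
\item If $\zeta_k=0$, let $\Lambda_k$ be the total rate of the jumps of the pair that make $\zeta_k=1$. Then $\Lambda_k\ge\lambda_k^\wedge\ge\lambda_k^Z$. At such a jump, $Z_k$ becomes $1$ with probability $\lambda_k^Z/\Lambda_k$.
\item If $Z_k=0$ and $\zeta_k=1$, then $Z_k$ becomes $1$ separately, at rate $\lambda_k^Z$.
\item If $Z_k=1$, then $Z_k$ becomes $0$ when $\zeta_k$ does, which happens at rate $\mu_k^\wedge$.
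\end{itemize}
These jumps preserve $Z\le\zeta$. Define the jumps of $Z^\vee$ in the same way from $X\vee Y$ and $\bu^\vee$, with independent choices.

All the rates are bounded, measurable in $t$ and Lipschitz in the law. Indeed, $\Lambda_k$ and the denominators in~\eqref{eq:r} are bounded below, because $\alpha_k^0>0$ and $\bar u_k<1$. The forward equation for the law therefore has a unique solution. Its first two marginals solve~\eqref{eq:mf} with the rules $\bu$ and $\bu'$, so they are $p$ and $p'$.

\emph{Step 3: household rules.} Let $p^\wedge$ be the law of $Z^\wedge$. Let $\tilde\bu^\wedge(t,x)$ be the conditional mean of its action given $Z^\wedge_t=x$, or zero if this event has probability zero. The rates are affine in the action, so $(p^\wedge,\tilde\bu^\wedge)$ solves~\eqref{eq:mf}. Define $(p^\vee,\tilde\bu^\vee)$ likewise. The order relations follow from $Z^\wedge\le X\wedge Y$.

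Finally $w\cdot(Z^\wedge+Z^\vee)\le w\cdot(X+Y)$. The total expected cost of effort is not increased by Lemma~\ref{lem:uncross}(i), by restriction, or, by Jensen's inequality, by taking conditional means.
\end{proof}

\begin{theorem}[Monotone optimal paths]\label{thm:flow}
Let Assumptions~\ref{ass:main} and~\ref{ass:mf} hold, with $\rho>0$ and $T=\infty$.
\begin{enumerate}
\item[(i)] From every $p_0$ there is a \emph{least optimal path} $p$. It satisfies $p(t)\preceq p'(t)$ for all $t$ and every optimal path $p'$ with $p_0\preceq p'(0)$.
\item[(ii)] The least optimal path from the baseline $\bar p$ is nonincreasing in time for $\preceq$. It converges to a law $p^\infty$ that is an equilibrium of~\eqref{eq:mf} under a time-independent rule $\bu^\infty$, and $\ell(p^\infty,\bu^\infty)=\rho\,U_\infty(p^\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By compactness, some optimal path $p$ from $p_0$ minimises
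\[
\Phi(p)=\int_0^\infty e^{-t}\sum_km_k(p(t))\,dt
\]
among the optimal paths from $p_0$. Apply Lemma~\ref{lem:mfuncross} to $p$ and $p'$, with $X_0\le Y_0$. The new paths start from $p_0$ and $p'(0)$, and the sum of their costs is at most $U_\infty(p_0)+U_\infty(p'(0))$. So both are optimal. Since $p^\wedge\preceq p$ and $\Phi(p^\wedge)\ge\Phi(p)$, inequality~\eqref{eq:tv} and continuity give $p^\wedge=p$. Hence $p\preceq p'$.

(ii) Every controlled path from $\bar p$ satisfies $p(h)\preceq\bar p$. To see this, use the ordered coupling of a controlled and an uncontrolled household, each with the pressure computed from its own marginal. On ordered pairs the pressures are ordered, so the required inequalities between the rates hold. By uniqueness the marginals are $p(h)$ and $\bar p$.

Now let $p$ be the least optimal path. Its tail $p(h+\cdot)$ is optimal from $p(h)$. It also minimises $\Phi$ among such paths, since otherwise replacing the tail would lower $\Phi(p)$. By the proof of (i) and $p(h)\preceq p(0)$, we get $p(h+t)\preceq p(t)$. The prevalences therefore converge, and by~\eqref{eq:tv} so does $p(t)$.

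The tails converge uniformly to the constant path $p^\infty$. By compactness, this path is optimal with some rule $\bu(t,x)$. Put $\bu^\infty(x)=\rho\int_0^\infty e^{-\rho t}\bu(t,x)\,dt$. As $Q$ is affine in the rule, $p^\infty$ is an equilibrium under $\bu^\infty$. Jensen's inequality gives $\ell(p^\infty,\bu^\infty)\le\rho U_\infty(p^\infty)$, and the definition of $U_\infty$ gives the reverse inequality.
\end{proof}

Suppose instead that each household minimises its own cost. A controlled path $(p',\bu')$ is an \emph{equilibrium of the game} if no other rule lowers the expected cost of a single household with initial law $p'(0)$, when the pressure $a(m(p'(t)))$ is held fixed.

\begin{corollary}[Selfish households]\label{cor:game}
Under the assumptions of Theorem~\ref{thm:flow}, let $p'$ be any equilibrium of the game and $p$ the least optimal path from $p'(0)$. Then $p(t)\preceq p'(t)$ for all $t$.
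\end{corollary}

\begin{proof}
Repeat the construction of Lemma~\ref{lem:mfuncross} with $X_0=Y_0$, but give $Z^\vee$ the pressure $a(\E Y)$ in place of $a(\E Z^\vee)$. Step~2 still applies, because $a(\E Y)\le\alpha^\vee$. Then $\tilde\bu^\vee$ is a deviation of a single household, so its cost is at least that of $p'$. The cost inequality shows that $p^\wedge$ is optimal. Hence $p\preceq p^\wedge\preceq p'$.
\end{proof}

Let $\ell_s$ be the value of the \emph{static problem}
\[
\ell_s=\min\big\{\ell(p,\bu):\ p\in\Delta,\ \bu(x)\in\U(x)\text{ for all }x,\ pQ(m(p),\bu)=0\big\}.
\]
The minimum is attained, since the constraint set is compact and contains the baseline.

\begin{theorem}[Turnpike for all rates]\label{thm:turnpike}
Let Assumptions~\ref{ass:main} and~\ref{ass:mf} hold, with $\rho=0$.
\begin{enumerate}
\item[(i)] For every finite $T$ and every $p_0$, $|U_T(p_0)-T\ell_s|\le C_0$. Consequently, for $T\ge1$ and every state $\mathbf x$ of a community of $N$ households,
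\[
\Big|\frac{V_T^N(\mathbf x)}{NT}-\ell_s\Big|\le\frac{C_0}{T}+\frac{2C}{\sqrt N}.
\]
\item[(ii)] Suppose that $w_k>0$ for all $k$. Replace $w$ by $\sigma w$, which amounts to a price of effort $1/\sigma$. For all but countably many $\sigma>0$, the static problem has a unique optimal law $p_s$, and
\[
\frac1T\int_0^T\|p_T(t)-p_s\|_1\,dt\longrightarrow0\qquad(T\to\infty),
\]
uniformly over all initial laws and all optimal paths $p_T$ for the horizon $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Starting from a static optimum and using~\eqref{eq:lip} gives $U_T(p_0)\le T\ell_s+C_0$. For the lower bound, write $U^\rho$ for the value on the infinite horizon with discount rate $\rho>0$. Theorem~\ref{thm:flow}(ii) gives $U^\rho(p^\infty)\ge\ell_s/\rho$, so $U^\rho\ge\ell_s/\rho-C_0$ on $\Delta$. The running cost is nonnegative. By dynamic programming and~\eqref{eq:lip}, the undiscounted cost of any controlled path therefore satisfies
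\[
J_T\ge U^\rho(p(0))-e^{-\rho T}U^\rho(p(T))\ge(1-e^{-\rho T})\Big(\frac{\ell_s}{\rho}-C_0\Big)-C_0 .
\]
Letting $\rho\to0$ gives $J_T\ge T\ell_s-C_0$. The statement for $N$ households follows from Theorem~\ref{thm:mf}.

(ii) The static value $\ell_s(\sigma)$ is a minimum of affine functions of $\sigma$. It is concave, hence differentiable outside a countable set. Fix a point of differentiability, and rescale $w$ so that this point is $\sigma=1$. Call a controlled path on $[0,T]$ \emph{good} if $J_T\le T\ell_s(1)+2C_0$.

Apply (i) with the weights $\sigma w$, $0<\sigma<2$, for which the constant is $\sigma C_0$. For a good path we obtain
\[
(\sigma-1)\int_0^Tw\cdot m(p(t))\,dt\ge T\big[\ell_s(\sigma)-\ell_s(1)\big]-4C_0 .
\]
Divide by $T(\sigma-1)$, let $T\to\infty$, and then let $\sigma\to1$ from either side. This gives
\begin{equation}\label{eq:mean}
\frac1T\int_0^Tw\cdot m(p(t))\,dt\longrightarrow\ell_s'(1),\qquad\text{uniformly over good paths.}
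\end{equation}

Let $p_s$ be a static optimum, seen as a constant path. Let $p$ be any controlled path with $J_T\le T\ell_s+C_0$; by (i), this includes all optimal paths. Apply Lemma~\ref{lem:mfuncross} to $p$ and $p_s$, with independent initial states. The costs of $p^\wedge$ and $p^\vee$ add up to at most $2T\ell_s+C_0$, and that of $p^\vee$ is at least $T\ell_s-C_0$. So $p^\wedge$ is good, as are $p$ and $p_s$. Since $p^\wedge$ lies below both, \eqref{eq:tv} gives
\[
\|p(t)-p_s\|_1\le\frac{2}{\min_kw_k}\;w\cdot\big[m(p(t))+m(p_s)-2m(p^\wedge(t))\big].
\]
By~\eqref{eq:mean}, the time average of the right-hand side tends to zero uniformly. Taking for $p$ a second static optimum shows that $p_s$ is unique.
\end{proof}

%======================================================================
\section{Shared budgets}\label{sec:budget}
%======================================================================

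So far each effort has been paid for separately. A fixed stock that all households share is a constraint of a different kind, and Section~\ref{sec:monotone} does not cover it. We solve this problem exactly when the members of the households are alike. Assumptions~\ref{ass:main} and~\ref{ass:mf} are not used here.

There are $N$ households of $n$ members. Household $h$ has $i_h$ carriers, and $I=\sum_hi_h$. A free member of household $h$ with protection $u\in[0,\bar u]$ becomes a carrier at rate
\[
(1-u)\,a(I)+\beta i_h ,
\]
where $\beta\ge0$ and $a$ is any nonnegative nondecreasing function. A carrier with treatment $g\in[0,\bar g]$ becomes free at rate $\gamma+g$. At time $t$, the protections of all members may add up to at most $B_P(t)$ and the treatments to at most $B_T(t)$, where the budgets are given measurable functions.

The \emph{priority rule} goes through the households in increasing order of $i_h$, with ties broken arbitrarily. It gives $\bar u$ to each free member and $\bar g$ to each carrier until the corresponding budget runs out. The last member served may receive a part of the full amount.

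\begin{theorem}[Fewest carriers first]\label{thm:priority}
In this model, let $I(t)$ be the number of carriers under the priority rule. Let $I'(t)$ be the number under any strategy that respects the same budgets, from the same initial state. The two processes can be coupled so that, almost surely,
\[
I(t)\le I'(t)\qquad\text{for all }t\ge0 .
\]
If $B_P=0$, then the reverse order is worst, in the same sense, among the strategies that always give a total treatment $\min\{B_T,\bar gI\}$.
\end{theorem}

\begin{proof}
Put $F_j=\sum_h\min\{i_h,j\}$, so that $F_n=F_{n+1}=I$. We construct a coupling in which $F_j\le F_j'$ for $1\le j\le n$ at all times.

\emph{Step 1: the coupling.} An acquisition raises $F_j$ by one exactly when it occurs in a household with fewer than $j$ carriers. Let $\Lambda_j$ be the total rate of these acquisitions. A loss lowers $F_j$ by one exactly when it occurs in a household with at most $j$ carriers. Let $M_j$ be the total rate of these losses.

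In each process, list the free members in increasing order of the number of carriers in their household. Give them consecutive intervals of $[0,\infty)$, starting at $0$, with lengths equal to their acquisition rates. At a point $(t,\theta)$ of a common Poisson process of unit intensity, the member whose interval contains $\theta$, if any, becomes a carrier. Then $F_j$ increases exactly when $\theta<\Lambda_j$. Treat the losses in the same way with a second Poisson process. The $F_j$ are integers, so it is enough to prove
\begin{equation}\label{eq:tight}
F\le F'\ \text{ and }\ F_j=F_j'\quad\Longrightarrow\quad\Lambda_j\le\Lambda_j'\ \text{ and }\ M_j\ge M_j'.
\end{equation}
Assume the left-hand side.

\emph{Step 2: losses.} The number of carriers in households with at most $j$ carriers is $K_j=F_j-j(F_{j+1}-F_j)$. Hence $K_j\ge K_j'$. The priority rule serves these carriers first, so
\[
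M_j=\gamma K_j+\min\{B_T,\bar gK_j\}\ge\gamma K_j'+\min\{B_T,\bar gK_j'\}\ge M_j'.
\]

\emph{Step 3: acquisitions.} Let $\phi$ be concave on $\{0,\dots,j\}$ and constant from $j$ on. Then $\phi(i)=\phi(0)+\sum_{d=1}^j\kappa_d\min\{i,d\}$, where $\kappa_d=2\phi(d)-\phi(d-1)-\phi(d+1)\ge0$ for $d<j$. The sign of $\kappa_j$ does not matter, because $F_j=F_j'$. Therefore $\sum_h\phi(i_h)\le\sum_h\phi(i_h')$.

This applies to $\phi(i)=(n-i)\mathbf 1\{i<j\}$ and to $\phi(i)=i(n-i)\mathbf 1\{i<j\}$, since lowering the last value of a concave sequence keeps it concave. Call the two sums $R_j$ and $E_j$, so that $R_j\le R_j'$ and $E_j\le E_j'$. Here $R_j$ counts the free members of households with fewer than $j$ carriers, whom the rule protects first. Using also $I\le I'$,
\begin{align*}
\Lambda_j&=\beta E_j+a(I)\max\{R_j-B_P,\,(1-\bar u)R_j\}\\
&\le\beta E_j'+a(I')\max\{R_j'-B_P,\,(1-\bar u)R_j'\}\le\Lambda_j'.
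\end{align*}
This proves~\eqref{eq:tight} and the first statement.

\emph{Step 4: the reverse order.} Let $B_P=0$. Now let the primed process follow the reverse order, and the other any strategy with total treatment $\min\{B_T,\bar gI\}$. Step~3 is unchanged. The treatment given to households with at most $j$ carriers is at least
\[
\min\big\{\bar gK_j,\ (B_T-\bar g(I-K_j))_+\big\},
\]
with equality for the reverse order. Since $K_j\ge K_j'$ and $I\le I'$, we again have $M_j\ge M_j'$.
\end{proof}

The rule thus minimises the expectation of every nondecreasing functional of the path of $I$. Examples are the total carriage-time, the peak and the first time with no carrier. The rule uses none of the rates, so that, for given budgets, knowing them cannot improve the allocation.

There is a deterministic counterpart. Let $y_h\in[0,1]$ be the prevalence in region $h$ and $\tau_h$ the fraction of that region under treatment. For nonnegative constants, let
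\begin{equation}\label{eq:regions}
\dot y_h=(1-y_h)\Big(\alpha+\beta y_h+\eta\sum_{l=1}^Ny_l\Big)-\gamma y_h-\bar g\tau_h,\qquad0\le\tau_h\le y_h,\quad\sum_h\tau_h\le B .
\end{equation}
With $N=2$ and $\alpha=0$, this is the treatment model of \citep{rowthorn2009} when transmission within a region is at least as strong as between regions.

\begin{proposition}\label{prop:regions}
Number the regions so that $y_1(0)\le\dots\le y_N(0)$. The rule $\tau_h=\min\{y_h,(B-\sum_{l<h}y_l)_+\}$ minimises $\sum_hy_h(t)$ in~\eqref{eq:regions}, for all $t$ simultaneously.
\end{proposition}

\begin{proof}
The rule is Lipschitz, so it defines a unique solution $y$. Let $y_1'\le\dots\le y_N'$ be the prevalences under another measurable allocation, sorted at each time. Let $S_j$ and $S_j'$ be the sums of the first $j$ components, and put $\delta=\max_{0\le j\le N}(S_j-S_j')$. This function is Lipschitz and nonnegative, and $\delta(0)=0$. At almost every time with $\delta>0$, we have $\dot\delta=\dot S_j-\dot S_j'$ for an index $j\ge1$ that attains the maximum. Now
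\[
\dot S_j=(j-S_j)(\alpha+\eta S_N)+\beta S_j-\beta\sum_{h\le j}y_h^2-\gamma S_j-\bar g\min\{B,S_j\},
\]
and $\dot S_j'$ is at least the same expression with primes. By convexity and summation by parts,
\[
\frac12\sum_{h\le j}(y_h^2-y_h'^2)\ge\sum_{h\le j}y_h'(y_h-y_h')=y_j'\delta-\sum_{h<j}(y_{h+1}'-y_h')(S_h-S_h')\ge y_1'\delta\ge0 .
\]
Since $S_j-S_j'=\delta>0$ and $S_N-S_N'\le\delta$, it follows that $\dot\delta\le(N\eta+\beta)\delta$. Hence $\delta=0$ at all times, and $S_N\le S_N'$.
\end{proof}

%======================================================================
\section{Practical guide}\label{sec:guide}
%======================================================================

Table~\ref{tab:guide} restates the results as answers to a planner. The first four rows need Assumption~\ref{ass:main}, and the third and fourth also need Assumption~\ref{ass:mf}.

\begin{table}[ht]
\centering
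\caption{What the model says about reactive strategies.}
\label{tab:guide}
\small
\begin{tabular}{p{4.6cm}p{9.9cm}}
\toprule
Question & Answer\\
\midrule
Should a carrier be treated harder when more carriers are found? & No. Its optimal treatment and isolation stay the same or fall (Theorem~\ref{thm:attractive}).\\[3pt]
Can a fall in background exposure backfire because effort is relaxed? & Not if effort is adjusted optimally (Corollary~\ref{cor:rebound}).\\[3pt]
Are repeated campaigns better than a steady regime? & In the mean-field model they gain at most $C_0$ per household over the best steady regime, whatever the horizon (Theorem~\ref{thm:turnpike}).\\[3pt]
What happens if households decide for themselves? & With discounting, carriage is at all times at least that of the least optimal path (Corollary~\ref{cor:game}).\\[3pt]
Who should receive a limited stock? & If the households have the same number of identical members, those with the fewest carriers (Theorem~\ref{thm:priority}).\\
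\bottomrule
\end{tabular}
\end{table}

%======================================================================
\section{Discussion}\label{sec:discussion}
%======================================================================

The results have one common explanation. Clearing a carrier is worth most when the node is likely to stay free and when its contacts are unlikely to be infected by someone else. Both are more likely when there are few other carriers. Theorem~\ref{thm:submod} shows that this remains true when all future decisions are optimal, and the results on indices and on the long run follow from it and from its proof. The resulting strategies may give least to those who are most affected. They minimise a total cost and take no account of equity.

Several restrictions matter. The state is observed exactly and at no cost. Effort is charged node by node, so a visit that clears a whole household at a fixed price is not covered. For quadratic costs, Assumption~\ref{ass:main} limits protection to one half. The computations of \citep{soma2026} allow efforts up to $0.9$, although the optimal efforts in their baseline scenario are below $0.3$.

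Theorem~\ref{thm:turnpike} concerns rules that depend on the household state. It says nothing about the interventions common to all households that are studied in \citep{soma2026}. Its turnpike property is also weaker in form than theirs: the fraction of time spent away from $p_s$ tends to zero, but we do not bound this time independently of the horizon. We do not claim that the static rule, applied from an arbitrary initial law, drives the community to $p_s$.

Finally, Corollary~\ref{cor:index} shows that indices exist, but not that an index policy is optimal under a shared budget. With households of unequal sizes, or with nodes of several kinds, the exact solution of that problem is left open.

%======================================================================
\section{Conclusion and remarks}\label{sec:conclusion}
%======================================================================

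Feedback can destroy the monotonicity of an SIS epidemic, but optimal feedback preserves it on every network, provided that costs are paid node by node and protection has a cost convex in the logarithm of the exposure. For households with convex costs and positive background acquisition, this reduces the best long-run cost of a large community to a static problem, with no restriction on the strength of transmission. When households of equal size and identical members share a budget, the optimal allocation is explicit and needs only the number of carriers in each of them.

\end{document}
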